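# On the Channel Complexity of Convolutional Neural Networks for Radial Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution is usually credited with making invariant functions cheaper to approximate. Zhang, Wu and Zhang state that one-hidden-layer convolutional neural networks (CNNs) of polynomial width approximate radial functions of $d$ variables. We determine how far the dependence on $d$ can be improved. For every continuous radial function other than $a+b\|x\|^2$, uniform approximation on the unit ball to a small fixed accuracy takes $\Theta(\log d)$ channels. The lower bound allows arbitrary real or complex filters, arbitrary activations and unbounded weights, and ReLU networks attain it. Hence weight sharing raises the number of neurons from $\Theta(d)$ to $\Theta(d\log d)$, although the target is shift-invariant. On the whole space, accuracy $\epsilon\ge d^{-1/2}$ requires $\Omega(\epsilon^{-2}\log d/\log(1/\epsilon))$ channels, which is optimal for the Euclidean norm up to the factor $\log(1/\epsilon)$. A nearly logarithmic lower bound survives the addition of any number of local layers with polylogarithmic total receptive field.

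## 1 Introduction

Many quantities computed from a signal do not change when the signal is shifted, and CNNs build this symmetry into their weights. Radial functions, such as the signal level or a Gaussian kernel, are the simplest targets of this kind. They are also the standard test functions in the approximation theory of shallow networks.

Zhang, Wu and Zhang [1] study how complex-valued and convolutional neurons affect the complexity of invariant targets. Their Lemma 7 states that a one-hidden-layer CNN of width $\mathcal O(Ld^{9/4}/\epsilon)$ approximates $L$-Lipschitz radial functions uniformly, and their Theorem 3 builds on it. They give no lower bound for CNNs. One channel already contains $d$ neurons, and $\mathcal O(d)$ unshared neurons suffice for a fixed radial target and accuracy. One might therefore expect a bounded number of channels to be enough.

We show that this fails for every non-quadratic target. Our contributions are the following.

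- We prove that every continuous non-quadratic radial function requires $\Omega(\log d)$ channels on the unit ball, whatever the filters and activations (Theorem 1).
- We prove the joint lower bound $\Omega(\epsilon^{-2}\log d/\log(1/\epsilon))$ on the whole space (Theorem 2).
- We prove that $C$ filters followed by an arbitrary deep network of receptive field $R$ must satisfy $C\log(2CR)=\Omega(\log d)$ (Theorem 3).
- We show with ReLU networks that the first bound is sharp and that the second is nearly sharp (Theorem 4).

Section 2 fixes notation and reviews earlier work. Section 3 identifies the obstruction, and Section 4 turns it into complexity bounds. Section 5 gives applications, Section 6 discusses limitations, and the appendices prove three lemmas.

## 2 Preliminaries

### 2.1 Notations and Terminologies

A signal $x\in\mathbb R^d$ is indexed by $\mathbb Z_d$, and $(w*x)(t)=\sum_s w(s)x(t-s)$. We assume $d\ge16$. We write $\|v\|_p=(\sum_k|v_k|^p)^{1/p}$, also for $p<1$, and $\|\cdot\|=\|\cdot\|_2$. Logarithms are natural. Positive constants $c,K$ may change from line to line and depend only on their subscripts.

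For $0\le k\le d/2$, let $V_k$ be the span of $\cos(2\pi kt/d)$ and $\sin(2\pi kt/d)$, and let $P_k$ be the orthogonal projection onto $V_k$. These subspaces are mutually orthogonal and shift-invariant, and they span $\mathbb R^d$. Put $n=\lfloor(d-1)/2\rfloor$. Then $V_1,\dots,V_n$ are planes, and $n-1\ge d/4$.

A radial function is $x\mapsto g(\|x\|)$. Its profile $g$ does not depend on $d$, and we set $G(s)=g(\sqrt s)$. The profile is *quadratic* if $g(r)=a+br^2$, that is, if $G$ is affine.

### 2.2 Approximation and Complexity of Structured Networks

Invariant and convolutional networks are universal [2, 3], and Mao, Shi and Zhou [4] give upper bounds for deep CNNs on radial functions. Without weight sharing, one hidden layer cannot approximate all Lipschitz radial functions with width polynomial in both $d$ and $1/\epsilon$ [5, 6]. At fixed accuracy, however, width polynomial in $d$ suffices [6]. We therefore fix the profile, and we do not rely on the statements of [1].

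Chen et al. [7] show that layer-wise equivariance can double the size of an exact ReLU representation. They also show that, in mean square, a factor equal to the order of the group always compensates for equivariance.

The closest work is that of Cherapanamjeri and Nelson [8]. They show that $\mathcal O(\epsilon^{-2}\log^5(d/\epsilon))$ Hadamard blocks with Gaussian diagonals reproduce Gaussian averages uniformly. Their lower bound, of order $\epsilon^{-2}\log d$, concerns these random weights and one fixed activation. Our lower bounds hold for every choice of weights and activations. A related logarithmic obstruction, due to Bourgain, concerns the $L_1$ and $L_2$ norms on large sets of Walsh functions [9, Appendix].

## 3 Approximation to Radial Functions

### 3.1 Convolutional Networks

**Definition 1 (CNN).** A *CNN with $C$ channels* is a function

$$f(x)=\sum_{i=1}^C\sum_{t\in\mathbb Z_d}h_{i,t}\big((w_i*x)(t)\big),$$

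where $w_i\in\mathbb C^d$ and the functions $h_{i,t}:\mathbb C\to\mathbb R$ are Borel and locally bounded. It is a *ReLU CNN* if the filters are real and $h_{i,t}(y)=a_i\max(y-b_i,0)$.

**Example 1: Real networks.** The functions $h_{i,t}$ absorb biases, strides, average pooling and any linear read-out. The unpadded convolution of [1] is obtained by setting $h_{i,t}=0$ wherever the filter wraps around.

**Example 2: Complex networks.** Complex filters with zReLU or any other locally bounded activation are included. Our lower bounds pass to complex inputs by restriction to $\mathbb R^d$.

**Example 3: Quadratic profiles.** The function $a+b\sum_tx(t)^2$ is a CNN with one channel.

**Definition 2 (Null vectors).** Let $f(x)=\sum_\alpha H_\alpha(A_\alpha x)$ be a finite sum, where the $A_\alpha$ are real matrices and the $H_\alpha$ are Borel and locally bounded. A vector $v\in\mathbb R^{n-1}$ is a *null vector* of this network if

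$$\sum_{k=1}^{n-1}v_kA_\alpha P_kA_\alpha^\top=0\qquad\text{for all }\alpha .$$

The plane $V_n$ is left out so that it can serve as a spare frequency in the proofs.

**Lemma 1.** *The null vectors of a CNN with $C$ channels form a subspace of codimension at most $3C$.*

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$. Neuron $(i,t)$ has the $2\times d$ matrix $A_{i,t}=A_{i,0}T^t$, where $T$ is a cyclic shift. Since $T$ is orthogonal and commutes with $P_k$, the symmetric $2\times2$ matrix $A_{i,t}P_kA_{i,t}^\top$ does not depend on $t$. Each channel thus imposes three linear conditions. $\square$

### 3.2 Obstructions to Approximation

**Lemma 2.** *Let $g:[0,1]\to\mathbb R$ be continuous and not quadratic. If $v\ne0$ is a null vector of a network $f$, then*

$$\sup_{\|x\|\le1}\big|f(x)-g(\|x\|)\big|\ \ge\ c_g\frac{\|v\|_\infty}{\|v\|_{2/3}} .$$

**Lemma 3.** *Let $g:[0,\infty)\to\mathbb R$ be Lipschitz and not constant. If $v\ne0$ is a null vector of a network $f$ whose activations have at most polynomial growth, then*

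$$\sup_{x\in\mathbb R^d}\frac{|f(x)-g(\|x\|)|}{1+\|x\|}\ \ge\ c_g\frac{\|v\|_\infty}{\|v\|_1}.$$

Both lemmas say that an accurate network has no null vector with a dominant coordinate. Their constants depend on neither the dimension nor the network.

A null vector gives the equation $\sum_kv_k\Delta_kf=0$, where $\Delta_k$ is the Laplacian of $V_k$. That ridge sums satisfy such equations is classical [10]. The work in Lemma 2 is to test this equation inside the ball with no loss in $d$ (Appendix A). For Lemma 3, a null vector produces pairs of stationary Gaussian signals under which each neuron has exactly the same distribution (Appendix B).

## 4 Complexity

### 4.1 One Hidden Layer on the Unit Ball

**Theorem 1.** *Let $g:[0,1]\to\mathbb R$ be continuous and not quadratic. Every CNN $f$ with $C\le d/16$ channels satisfies*

$$\sup_{\|x\|\le1}\big|f(x)-g(\|x\|)\big|\ \ge\ c_g\min\Big\{1,\frac{\log(d/C)}{C}\Big\}^{3/2}.$$

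Theorem 1 shows that the error is at least $c_g$ when $C\le\frac12\log d$, because then $\log(d/C)\ge C$.

The logarithm comes from a volume count. Let $M$ be the constraint matrix of Lemma 1, and let $B$ be the image under $M$ of the unit ball of $\ell_{2/3}$. The sets $Me_k+\frac14B$ all lie in $3B$. If $n-1>12^{3C}$, two of them meet, and this gives a null vector with $\|v\|_\infty\ge\frac12$ and $\|v\|_{2/3}\le8$. For larger $C$ we use a published refinement of this count.

*Proof of Theorem 1.* Foucart, Pajor, Rauhut and Ullrich [11, Theorem 1.1, with $p=2/3$ and $q=2$] prove the following. If $m<N$, every subspace of $\mathbb R^N$ of codimension at most $m$ contains a vector with

$$\|v\|_{2/3}=1,\qquad \|v\|_2\ge c\min\Big\{1,\frac{\log(eN/m)}{m}\Big\}.$$

By Lemma 1 this applies to the null vectors, with $N=n-1\ge d/4$ and $m=3C$. Since $d/C\ge16$, we have $\log(eN/m)\ge c\log(d/C)$. Moreover $\|v\|_2^2\le\|v\|_\infty^{4/3}\sum_k|v_k|^{2/3}$, so $\|v\|_\infty\ge\|v\|_2^{3/2}$. Lemma 2 gives the result. $\square$

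### 4.2 One Hidden Layer on the Whole Space

Lemma 7 of [1] measures the error on all of $\mathbb R^d$. There the lower bound has a stronger dependence on the accuracy.

**Theorem 2.** *Let $g:[0,\infty)\to\mathbb R$ be Lipschitz and not constant. There is $\epsilon_g>0$ such that the following holds for $d^{-1/2}\le\epsilon\le\epsilon_g$. If a CNN $f$ with $C$ channels and activations of at most polynomial growth satisfies*

$$|f(x)-g(\|x\|)|\le\epsilon(1+\|x\|)\qquad\text{for all }x\in\mathbb R^d,$$

*then*

$$C\ \ge\ c_g\frac{\log d}{\epsilon^2\log(1/\epsilon)} .$$

Theorem 2 shows that the costs of dimension and accuracy multiply. The proof turns the absence of peaked null vectors into a low-rank approximation of the identity matrix.

*Proof.* By Lemma 3, every null vector satisfies $\|v\|_\infty\le\theta\|v\|_1$, where $\theta=K_g\epsilon$ and we may take $K_g\ge1$. Choose $\epsilon_g$ so that $\theta<1/4$.

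By the Hahn–Banach theorem, the functional $v\mapsto v_k$ on the null vectors is represented by some $u^k\in\mathbb R^{n-1}$ with $\|u^k\|_\infty\le\theta$. Each $e_k-u^k$ is orthogonal to all null vectors. By Lemma 1, the matrix with these rows has rank at most $3C$.

Alon [12, Theorem 1.1] proves the following for $1/(2\sqrt N)\le\theta<1/4$. A real $N\times N$ matrix whose diagonal entries have modulus at least $1/2$, and whose other entries have modulus at most $\theta$, has rank at least $c\log N/(\theta^2\log(1/\theta))$. Apply this with $N=n-1\ge d/4$. $\square$

### 4.3 Deep Local Layers

Suppose that $C$ real filters of any length are followed by further layers whose total receptive field is $R$, and then by a linear read-out. Such a network has the form

$$f(x)=\sum_{t\in\mathbb Z_d}H_t(A_tx),\qquad A_tx=\big((w_i*x)(t+s)\big)_{1\le i\le C,\ 0\le s<R}. \tag{1}$$

We allow arbitrary locally bounded Borel functions $H_t$, so the depth and width of the later layers are unrestricted.

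**Theorem 3.** *Let $g:[0,1]\to\mathbb R$ be continuous and not quadratic. If $(2CR)^{40C}<d/4$, every network (1) satisfies $\sup_{\|x\|\le1}|f(x)-g(\|x\|)|\ge c_g$.*

Theorem 3 shows that $\Omega(\log d/\log\log d)$ first-layer filters are needed whenever $R$ is polylogarithmic in $d$. The null vectors now obey up to $(CR)^2$ constraints. However, each column of the constraint matrix depends on only $2C+2$ real parameters.

*Proof.* Put $\omega=e^{2\pi\mathrm i/d}$ and $\hat w(k)=\sum_sw(s)\omega^{-ks}$. The matrix $M(k)=A_tP_kA_t^\top$ does not depend on $t$, and its entries are

$$\tfrac2d\operatorname{Re}\big(\hat w_i(k)\overline{\hat w_{i'}(k)}\,\omega^{k(s-s')}\big).$$

These are fixed polynomials of degree at most $R+1$ in the real and imaginary parts of $\hat w_1(k),\dots,\hat w_C(k),\omega^k$.

Let $D\le(CR)^2$ be the dimension of the span of $M(1),\dots,M(n-1)$. If $D=0$, then $e_1$ is a null vector and Lemma 2 applies. Otherwise choose a basis $M(k_1),\dots,M(k_D)$ of maximal volume. By Cramer's rule,

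$$M(k)=\sum_j\beta_j(k)M(k_j),\qquad|\beta_j(k)|\le1 .$$

Each $\beta_j(k)$ is a linear functional of $M(k)$, hence a polynomial of the same kind.

Consider the polynomials $\beta_j-l/(4D^2)$ for $j\le D$ and integers $|l|\le4D^2$. There are $m\le9D^3$ of them. Any $m$ polynomials of degree at most $q$ in $N\ge2$ variables realize at most $(50qm)^N$ sign vectors in $\{-1,0,1\}^m$ [13, Theorem 6.2.1]. Here that number is at most

$$\big(900(CR)^7\big)^{4C}\le(2CR)^{40C}<n-1.$$

So two frequencies $k\ne k'$ have the same sign vector, and $|\beta_j(k)-\beta_j(k')|\le1/(4D^2)$ for all $j$. The vector

$$v=e_k-e_{k'}-\sum_j\big(\beta_j(k)-\beta_j(k')\big)e_{k_j}$$

is null. It satisfies $|v_k|\ge3/4$ and $\sum_l|v_l|^{2/3}\le2+D(4D^2)^{-2/3}\le3$. Lemma 2 finishes the proof. $\square$

### 4.4 Matching ReLU Networks

**Theorem 4.** *Let $0<\epsilon<1$.*

*(a) If $g:[0,\infty)\to\mathbb R$ is continuous with compact support, some ReLU CNN with at most $K_{g,\epsilon}\log d$ channels satisfies $\sup_{x\in\mathbb R^d}|f(x)-g(\|x\|)|\le\epsilon$.*

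*(b) Some ReLU CNN with at most $K\epsilon^{-2}\log(d/\epsilon)$ channels satisfies $|f(x)-\|x\||\le\epsilon\|x\|$ for all $x$.*

Theorem 4 shows that Theorem 1 is sharp at fixed accuracy, and that Theorem 2 is sharp for the norm up to the factor $\log(1/\epsilon)$.

We use independent filters $w_1,\dots,w_C\sim\mathcal N(0,I_d)$. Let $Ux$ be the $C\times d$ array $((w_i*x)(t))_{i,t}$, let $\operatorname{avg}$ be the mean of the entries of an array, and let $\gamma\sim\mathcal N(0,1)$.

**Lemma 4.** *Let $L\ge\log d$ and $C\ge10L$, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz. With probability at least $1-e^{-L}$,*

$$\sup_{\|x\|=1}\big|\operatorname{avg}\phi(Ux)-\mathbb E\phi(\gamma)\big|\le K\big(\sqrt{L/C}+e^{-L}\big).$$

The proof is in Appendix C. It follows [8] in revealing the random weights one scale of $x$ at a time. To avoid extra logarithms, it treats the linear part of each increment separately.

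*Proof of Theorem 4.* For (b), take $f(x)=\sqrt{\pi/2}\operatorname{avg}|Ux|$, which uses $2C$ ReLU channels. Apply Lemma 4 with $L=\log(Kd/\epsilon)$ and $C=\lceil K\epsilon^{-2}L\rceil$ for a large $K$, and use homogeneity.

For (a), the functions $e^{-\lambda^2r^2/2}$ with $\lambda>0$ span a dense subspace of $C_0[0,\infty)$, by the Stone–Weierstrass theorem. As $a\downarrow0$,

$$\mathbb E\big[\cos(\lambda r\gamma)e^{-ar^2\gamma^2}\big]=(1+2ar^2)^{-1/2}\exp\Big(-\frac{\lambda^2r^2}{2+4ar^2}\Big)\longrightarrow e^{-\lambda^2r^2/2}$$

uniformly in $r\ge0$. Hence there is a continuous, compactly supported, piecewise linear $\phi$ with $\sup_r|\mathbb E\phi(r\gamma)-g(r)|\le\epsilon/2$. It is a finite combination of shifted ReLUs, so $f(x)=\operatorname{avg}\phi(Ux)$ is a ReLU CNN with at most $K_{g,\epsilon}C$ channels.

Choose a compactly supported Lipschitz function $\psi\ge|\phi|$ that is even and non-increasing on $[0,\infty)$. Choose $r_*$ with $\mathbb E\psi(r_*\gamma)\le\epsilon/8$, and a finite net $\{r_l\}$ of $[0,r_*]$ with mesh at most $\epsilon/(8\operatorname{Lip}\phi)$. Apply Lemma 4, after rescaling, to the finitely many functions $|y|$, $\psi(r_*y)$ and $\phi(r_ly)$. With $C\le K_{g,\epsilon}\log d$, we obtain filters such that every unit vector $u$ satisfies

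$$\operatorname{avg}|Uu|\le1,\qquad\operatorname{avg}\psi(r_*Uu)\le\tfrac\epsilon4,\qquad|f(r_lu)-\mathbb E\phi(r_l\gamma)|\le\tfrac\epsilon4 .$$

For $r\le r_*$, passing to the nearest $r_l$ changes each of $f(ru)$ and $\mathbb E\phi(r\gamma)$ by at most $\epsilon/8$. For $r\ge r_*$, both have modulus at most $\epsilon/4$. In either case they differ by at most $\epsilon/2$. $\square$

## 5 Applications

**The cost of weight sharing.**

**Corollary 1.** *Fix a continuous non-quadratic $g:[0,1]\to\mathbb R$ and a sufficiently small $\epsilon>0$. Uniform $\epsilon$-approximation of $g(\|x\|)$ on the unit ball by one hidden ReLU layer takes $\Theta(d)$ neurons without weight sharing. A CNN takes $\Theta(\log d)$ channels, that is, $\Theta(d\log d)$ neurons.*

*Proof.* For CNNs, extend $g$ to a compactly supported profile and use Theorems 1 and 4(a). For $N$ independent Gaussian rows, the standard analogue of Lemma 4 has error $K(\sqrt{d/N}+\sqrt{L/N})$ [8, Section 2]. The proof of Theorem 4(a) then gives $\mathcal O(d)$ unshared neurons. A network with fewer than $d$ neurons is constant on some line through the origin, so $d$ neurons are necessary. $\square$

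For prime $d$, the bound $\Omega(d\log d)$ holds for every one-hidden-layer network whose set of weight vectors is closed under shifts. Indeed, each non-constant weight vector has an orbit of size $d$, and the constant ones together form one channel. The CNN still has few parameters, namely $\mathcal O(d\log d)$.

**Images and structured features.** The proofs of Theorems 1 and 2 use only one property of convolution: the neurons of a channel are related by orthogonal maps that preserve each of $n$ fixed, mutually orthogonal planes. Every abelian subgroup of $\mathbf O(d)$ has such planes, after its invariant lines are paired. Both theorems therefore hold for periodic convolution on images.

They also hold for blocks $HD$, with $H$ a Hadamard matrix and $D$ diagonal, since the rows of a block differ by sign changes. Uniform approximation of the Gaussian kernel by such features thus needs $\Omega(\log d)$ blocks, even if the diagonals, activations and output weights are all optimized.

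**Euclidean sections.** Suppose that $x\mapsto(w_1*x,\dots,w_C*x)$ embeds $\ell_2^d$ into $\ell_1^{Cd}$ with distortion $1+\epsilon$, where $d^{-1/2}\le\epsilon\le c$. By Theorem 2 and the proof of Theorem 4(b), the least possible $C$ satisfies

$$\frac{c\log d}{\epsilon^2\log(1/\epsilon)}\le C\le\frac{K\log d}{\epsilon^2}.$$

The classical nearly isometric embedding of $\ell_2^d$ into $\ell_1^{\mathcal O(d)}$ therefore has no convolutional version.

## 6 Conclusions, Discussions, and Prospects

For a fixed radial target and accuracy, the polynomial bound stated in [1] can be improved to $\Theta(\log d)$ channels and no further, unless the target is quadratic. Complex filters and special activations change only the constant.

Two features of the setting are essential. The first is worst-case error. For a fixed input distribution, the independent bounded channels in Theorem 4(a) have variance $\mathcal O_{g,\epsilon}(1/C)$, so boundedly many channels suffice in mean square. The second is that no nonlinearity follows a second global summation. Otherwise one can square the entries, sum them and apply $G$.

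Three questions remain open. We have not removed the factor $\log(1/\epsilon)$ from Theorem 2. We do not know the best exponent in Theorem 1. Our argument also does not cover long zero-padded filters, because truncating a filter changes its spectrum.

## Appendix A. Full Proof of Lemma 2

**A test function in four dimensions.** Write $y=(y_1,y_2)\in\mathbb R^2\times\mathbb R^2$. On $0<\|y\|<1$ we have, in the sense of distributions,

$$(\Delta_{y_1}-\Delta_{y_2})\,G(\|y\|^2)=4\big(\|y_1\|^2-\|y_2\|^2\big)G''(\|y\|^2).$$

Since $G$ is not affine, this distribution is nonzero. So some smooth $\chi$, compactly supported in the open unit ball, has

$$\beta:=\int G(\|y\|^2)\,(\Delta_{y_1}-\Delta_{y_2})\chi\,dy\ne0.$$

The function $\psi(y_1,y_2)=\chi(y_1,y_2)-\chi(y_2,y_1)$ is antisymmetric, and $\int G(\|y\|^2)\Delta_{y_1}\psi\,dy=\beta$. By uniform continuity there is $\eta>0$ such that $\|y\|^2+\eta^2\le1$ on the support of $\psi$, and

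$$\Big|\int G(\|y\|^2+s)\,\Delta_{y_1}\psi\,dy-\beta\Big|\le\frac{|\beta|}2\qquad(0\le s\le\eta^2).\tag{2}$$

Also fix a probability density $\rho=b^4$ on $\mathbb R^2$, with $b$ smooth and supported in the unit disc. Then $|\Delta\rho|\le K\sqrt\rho$, so $J^2:=\int_{\rho>0}(\Delta\rho)^2/\rho$ is finite. These choices depend only on $g$.

**The full test function.** Normalize $v$ so that $\sum_j|v_j|^{2/3}=1$. Choose $k$ with $|v_k|=\|v\|_\infty$, and let $S=\{j\ne k:v_j\ne0\}$. Put $r_j=\eta|v_j|^{1/3}$ for $j\in S$, so that $\sum_{j\in S}r_j^2\le\eta^2$. Identify each plane with $\mathbb R^2$. On the subspace $W=V_k\oplus V_n\oplus\bigoplus_{j\in S}V_j$, define

$$\Phi(x)=\psi(x_k,x_n)\prod_{j\in S}r_j^{-2}\rho(x_j/r_j),\qquad \nu=v_k\Delta_k\Phi+\sum_{j\in S}v_j\Delta_j\Phi .$$

Both functions are supported in the unit ball. All integrals below are over $W$.

**The network is orthogonal to $\nu$.** Let $A=A_\alpha$. The image of the signed measure $\nu\,dx$ under $A$ has Fourier transform

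$$\lambda\longmapsto-\Big(\sum_jv_j\|P_jA^\top\lambda\|^2\Big)\int e^{-\mathrm i\langle\lambda,Ax\rangle}\Phi(x)\,dx .$$

This vanishes because $v$ is null. The image measure is therefore zero, so $\int H_\alpha(A_\alpha x)\nu\,dx=0$. Summing over $\alpha$ gives $\int f\nu\,dx=0$.

**The target is not.** For $j\in S$, the function $\Delta_j\Phi$ changes sign when $x_k$ and $x_n$ are exchanged. It is therefore orthogonal to $g(\|x\|)$. Applying (2) to the remaining term gives

$$\Big|\int g(\|x\|)\,\nu\,dx\Big|\ge|v_k||\beta|/2 .$$

**The size of $\nu$.** Let $\xi_j$ be independent with density $\rho$. The variables $(\Delta\rho/\rho)(\xi_j)$ are independent and centered, with variance $J^2$. Hence

$$\Big\|\sum_{j\in S}v_j\Delta_j\Phi\Big\|_{L^1}=\|\psi\|_{L^1}\,\mathbb E\Big|\sum_{j\in S}\frac{v_j}{r_j^2}\frac{\Delta\rho}{\rho}(\xi_j)\Big|\le\|\psi\|_{L^1}J\Big(\sum_{j\in S}\frac{v_j^2}{r_j^4}\Big)^{1/2}\le\frac{\|\psi\|_{L^1}J}{\eta^2}.$$

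Also $\|v_k\Delta_k\Phi\|_{L^1}\le\|\Delta_{y_1}\psi\|_{L^1}$. Thus $\|\nu\|_{L^1}\le K_g$, and

$$\|v\|_\infty|\beta|/2\le K_g\sup_{\|x\|\le1}|f(x)-g(\|x\|)|.\qquad\square$$

## Appendix B. Full Proof of Lemma 3

Let $\ell$ be the Lipschitz constant of $g$, so that $|G(s+s')-G(s)|\le\ell\sqrt{s'}$ for $s,s'\ge0$. Let $E,E_1,E_2,\dots$ be independent exponential variables of mean one.

**Choice of scale.** Put $\Phi_0(a)=\mathbb EG(aE)$. There is $\lambda>0$ with

$$\kappa:=\Phi_0'(\lambda)-\frac{\Phi_0(\lambda)-\Phi_0(0)}{\lambda}\ne0 .$$

Otherwise $\Phi_0$ would be affine. Since $|\Phi_0(a)-\Phi_0(0)|\le\ell\sqrt a$, it would be constant, and uniqueness of the Laplace transform would make $G$ constant.

**Four signals.** For $\pi\in[0,\infty)^n$, let $X_\pi$ be the centered Gaussian signal with covariance $\frac12\sum_j\pi_jP_j$. Then $\|X_\pi\|^2$ has the law of $\sum_j\pi_jE_j$. Put

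$$F(\pi)=\mathbb Ef(X_\pi),\qquad\Psi(\pi)=\mathbb EG\Big(\sum_j\pi_jE_j\Big).$$

If $\epsilon$ is the supremum in the lemma, then $|F(\pi)-\Psi(\pi)|\le\epsilon(1+\|\pi\|_1^{1/2})$.

Let $\eta<\lambda/2$ be a positive constant, chosen below. Rescale $v$ so that $\|v\|_1=\eta$ and $u:=v_k=\|v\|_\infty$ for some $k$. Set $v_n=0$, and write $v=v^+-v^-$ with disjointly supported nonnegative parts.

Since $v$ is null, the Gaussian vector $A_\alpha X_\pi$ has the same covariance for $\pi=\lambda e_j+v^+$ as for $\pi=\lambda e_j+v^-$. Hence

$$F(\lambda e_j+v^+)=F(\lambda e_j+v^-)\qquad\text{for }j=k\text{ and }j=n.$$

Moreover $\Psi(\lambda e_k+v^-)=\Psi(\lambda e_n+v^-)$, because $v^-_k=v^-_n=0$. Combining these three equalities gives

$$\big|\Psi(\lambda e_k+v^+)-\Psi(\lambda e_n+v^+)\big|\le4\epsilon\big(1+\sqrt{\lambda+\eta}\big).\tag{3}$$

**The target separates them.** Put $Z=\sum_{j\ne k}v_j^+E_j$ and $\Phi(a)=\mathbb EG(aE+Z)$. Then $\Psi(\lambda e_k+v^+)=\Phi(\lambda+u)$. The variable $\lambda E_n+uE_k$ has density $(e^{-s/\lambda}-e^{-s/u})/(\lambda-u)$, so

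$$\Psi(\lambda e_n+v^+)=\frac{\lambda\Phi(\lambda)-u\Phi(u)}{\lambda-u}.$$

The difference in (3), divided by $u$, therefore equals

$$\frac{\Phi(\lambda+u)-\Phi(\lambda)}{u}-\frac{\Phi(\lambda)-\Phi(u)}{\lambda-u}.\tag{4}$$

We have $\mathbb EZ\le\eta$ and $\Phi'(a)=a^{-1}\mathbb E[G(aE+Z)(E-1)]$. It follows that

$$|\Phi(a)-\Phi_0(a)|\le\ell\sqrt\eta,\qquad|\Phi'(a)-\Phi_0'(a)|\le\ell\sqrt\eta/a .$$

Since $u\le\eta$, the quantity (4) tends to $\kappa$ as $\eta\to0$, uniformly in $d$ and $v$. Fix $\eta$, depending only on $g$, so that its modulus is at least $|\kappa|/2$. Then (3) gives $\|v\|_\infty/\|v\|_1=u/\eta\le K_g\epsilon$. $\square$

## Appendix C. Full Proof of Lemma 4

For arrays, write $\langle u,u'\rangle=\operatorname{avg}(uu')$ and $\|u\|_*=\langle u,u\rangle^{1/2}$. Put $\delta=\sqrt{L/C}$. Here $k$ ranges over $0\le k\le d/2$, and $x_k=P_kx$. The vectors $W_k=(P_kw_i)_{i\le C}$ are independent standard Gaussians of dimension at most $2C$. Since $w*x_k=(P_kw)*x_k\in V_k$, orthogonality and the Cauchy–Schwarz inequality give, for arbitrary filters,

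$$\|Ux\|_*^2\le C^{-1}\sum_k\|W_k\|^2\|x_k\|^2.\tag{5}$$

**Step 1: Blocks.** Fix an orthonormal basis adapted to the $V_k$. Consider first those $x$ with $\|x\|<1$ whose coordinates lie in $e^{-3L}\mathbb Z$. Rank the frequencies by decreasing $\|x_k\|$, breaking ties by index. Let $S_j$ consist of the ranks $2^j,\dots,2^{j+1}-1$. There are $J\le3L$ blocks, indexed by $0\le j<J$. Define

$$x^j=\sum_{k\in S_j}x_k,\qquad a_j=\|x^j\|,\qquad\mu_j=\max_{k\in S_j}\|x_k\|,\qquad b_j=2^{j/2}\mu_j,$$

$$\tau_j=1-\sum_{l<j}a_l^2>0,\qquad\theta_j=\min\{1,\,b_j/\sqrt{\tau_{j+1}}\}.$$

Then $a_j\le b_j$ and $b_{j+1}^2\le2a_j^2$, so $\sum_jb_j^2\le3$. Put $T_j=b_j^2+b_{j+2}^2+b_{j+4}^2+\cdots$. Since $T_j\le b_j^2+2\tau_{j+1}$, for $b_j>0$ we have

$$\theta_jb_j\le\sqrt3\,b_j^2/\sqrt{T_j}\le2\sqrt3\big(\sqrt{T_j}-\sqrt{T_{j+2}}\big).$$

Consequently

$$\sum_j\theta_jb_j\le9,\qquad\sum_j\theta_j\sqrt{\tau_{j+1}}\le\sum_jb_j\le3\sqrt L.\tag{6}$$

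The *$j$-prefix* of $x$ is the ranked list of pairs $(k,x_k)$ with $k\in S_0\cup\dots\cup S_j$. Each pair has at most $d(2e^{3L}+1)^2\le e^{11L}$ possible values. Hence there are at most $\exp(22\cdot2^jL)$ such prefixes.

**Step 2: Decomposition.** Let $\phi_\tau(y)=\mathbb E\phi(y+\sqrt\tau\gamma)$, so that $|\phi_\tau'|\le1$ and $|\phi_\tau''|\le\tau^{-1/2}$. Put

$$y_j=Ux^j,\qquad Y_j=\sum_{l<j}y_l,\qquad u_j=\phi_{\tau_j}'(Y_j),\qquad q_j=u_{j+1}-u_j,$$

$$R_j=\operatorname{avg}\big[\phi_{\tau_{j+1}}(Y_j+y_j)-\phi_{\tau_j}(Y_j)-u_jy_j\big].$$

Telescoping and summation by parts give

$$\operatorname{avg}\phi_{\tau_J}(Ux)-\mathbb E\phi(\gamma)=\langle u_0,Ux\rangle+\sum_jR_j+\sum_j\Big\langle q_j,U\sum_{l>j}x^l\Big\rangle.\tag{7}$$

Entrywise, $|q_j|\le\min\{2,(|y_j|+a_j)/\sqrt{\tau_{j+1}}\}$. Let $\chi_j=(2^jC)^{-1}\sum_{k\in S_j}\|W_k\|^2$. By (5), $\|y_j\|_*\le b_j\sqrt{\chi_j}$, and so

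$$\|q_j\|_*\le(2+\sqrt{\chi_j})\,\theta_j.\tag{8}$$

Both $R_j$ and $q_j$ depend on $x$ only through its $j$-prefix.

**Step 3: Two tail bounds.** Fix a $j$-prefix. If $\mu_j=0$, then $R_j=0$ and $q_j=0$, so assume $\mu_j>0$. Put $\lambda=\sqrt{2^jL}$ and $s=\theta_j\mu_j/\sqrt C$.

Condition on the $W_k$ of the earlier blocks. Each entry of $y_j$ is $\mathcal N(0,a_j^2)$, so $R_j$ has mean zero. The derivative of $R_j$ along a perturbation $h$ of $(W_k)_{k\in S_j}$ is $\langle q_j,h*x^j\rangle$. By (5) and (8), $\|\nabla R_j\|\le(2+\sqrt{\chi_j})s$.

The Maurey–Pisier inequality [14, Theorem 2.2] states that $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}$ for a smooth Lipschitz function $F$ of a standard Gaussian vector. A chi-square variable $Q$ with $m$ degrees of freedom satisfies $\mathbb Ee^{tQ}\le e^{2tm}$ for $0\le t\le1/4$. As $C\ge10L$, these facts give

$$\mathbb Ee^{\pm\lambda R_j/s}\le\mathbb Ee^{\lambda^2(10+2.5\chi_j)}\le e^{20\lambda^2}.$$

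Since $s\lambda=\theta_jb_j\delta$, Markov's inequality shows that, with probability at least $1-2e^{-30\lambda^2}$,

$$|R_j|\le50\,\theta_jb_j\delta.\tag{9}$$

Next let $Z_j$ be the supremum of $|\langle q_j,Uz\rangle|$ over all $z$ that have no frequency in the prefix and satisfy $\|z\|\le\sqrt{\tau_{j+1}}$ and $\max_k\|z_k\|\le\mu_j$. Condition on the $W_k$ of the prefix, which fixes $q_j$.

For a basis vector $e\in V_k$ outside the prefix, (5) gives $\mathbb E\langle q_j,Ue\rangle^2\le\|P_kq_j\|_*^2/C$, with $P_k$ applied to each channel. Summing over these basis vectors gives $\mathbb EZ_j\le\|q_j\|_*\sqrt{2\tau_{j+1}/C}$. By (5) again, $Z_j$ is Lipschitz in the remaining $W_k$ with constant $\|q_j\|_*\mu_j/\sqrt C$. Gaussian concentration shows that, with probability at least $1-e^{-30\lambda^2}$,

$$Z_j\le\|q_j\|_*\big(\sqrt{2\tau_{j+1}/C}+8b_j\delta\big).\tag{10}$$

**Step 4: Summation.** By the count in Step 1, inequalities (9) and (10) hold for all $j$ and all prefixes, except with probability $3\sum_je^{-8\cdot2^jL}\le4e^{-8L}$.

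Except with probability $de^{-5C/4}\le e^{-8L}$, we have $\|W_k\|^2\le9C$ for all $k$. On this event, $\|q_j\|_*\le5\theta_j$ by (8), and $\|Uz\|_*\le3\|z\|$ for all $z$ by (5).

The array $u_0$ is constant, so $|\langle u_0,Ux\rangle|\le|\sum_{i,t}w_i(t)|/(C\sqrt d)$. The right side is the modulus of an $\mathcal N(0,1/C)$ variable. It is at most $4\delta$, except with probability $2e^{-8L}$.

The total failure probability is at most $7e^{-8L}\le e^{-L}$. Outside the failure event, (6), (9) and (10) bound the modulus of (7) by $K\delta$.

Finally, let $x'$ be any unit vector. Round each nonzero coordinate strictly toward zero to a multiple of $e^{-3L}$. The result $x$ satisfies $\|x\|<1$, $\|x-x'\|\le e^{-2L}$ and $\tau_J\le2e^{-2L}$. Therefore

$$\big|\operatorname{avg}\phi(Ux')-\operatorname{avg}\phi_{\tau_J}(Ux)\big|\le3e^{-2L}+\sqrt{\tau_J}\le5e^{-L}.\qquad\square$$

## References

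[1] G. Zhang, J.-H. Wu, S.-Q. Zhang. On the approximation and complexity of deep neural networks to invariant functions. arXiv:2210.15279, 2022.

[2] D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

[3] P. Petersen, F. Voigtlaender. Equivalence of approximation by convolutional neural networks and fully-connected networks. *Proc. Amer. Math. Soc.* 148, 2020.

[4] T. Mao, Z. Shi, D.-X. Zhou. Theory of deep convolutional neural networks III: Approximating radial functions. *Neural Networks* 144, 2021.

[5] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[6] I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: What is actually being separated? *COLT*, 2019.

[7] Y. Chen, T. Qin, X. Tian, F. He, D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026. arXiv:2512.09673.

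[8] Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022. arXiv:2203.01599.

[9] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24, 2008.

[10] V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory* 75, 1993.

[11] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 2010.

[12] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* 18, 2009.

[13] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
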